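# THE EXACT MINIMAX RISK OF PLANAR TIME-OF-FLIGHT TOMOGRAPHY, UNIFORMLY OVER UNIMODAL TIMING ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (1992) found the minimax rate $n^{-2p/(2p+3)}$ for an emission density of smoothness $p$ in idealised planar PET with a fixed normal timing error. In the same model, with a known timing law, we determine the minimax mean integrated square error over Sobolev balls with $p>1$ up to a factor $1+o(1)$. The result is uniform over all unimodal timing laws, of any shape and scale, and also holds for every fixed law with bounded support. For the same laws we find the integrated and pointwise minimax rates on Zhang's Lipschitz classes. For a fixed law of either kind, time of flight improves the rate if and only if the law has no square integrable density. When it has one, time of flight strictly lowers the minimax constant on the Sobolev balls, however large the timing error is.

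*Key words and phrases:* Deconvolution, density estimation, minimax, Pinsker's constant, Radon transform, time of flight.

## 1. Introduction

A scanner for positron emission tomography (PET) records the line on which each emission occurred. A time-of-flight scanner also records a noisy position on that line. Zhang (1992) proved that, for a fixed normal position error, the minimax rate is $n^{-2p/(2p+3)}$, the same as without timing.

That theorem does not say how much timing reduces the smallest attainable risk. Nor does it give a lower bound when the timing error shrinks with $n$, or show how the shape of the error matters. We answer these questions by finding an asymptotically exact expression for the minimax risk that is uniform in the timing law.

### 1.1. The observation model

Let $D$ be the open unit disc. We observe $n$ independent copies of $(Y,a)$, where
$$Y=X+Ta. \tag{1.1}$$
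Here $X$ has an unknown density $g$ vanishing outside $D$, the direction $a$ is uniform on the unit circle, and $T$ has a known law $\nu$, which may depend on $n$. The three variables are independent. Given $a$, the density of $Y$ is
$$Ag(y,a)=\int g(y-ta)\,\nu(dt).$$

We write $E_a$ for the average over $a$, and $a^\perp$ for $a$ turned through a right angle. The Fourier transform is $\tilde u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$, and $d\mu=(2\pi)^{-2}d\xi$. Smoothness of $g$ always refers to $g$ as a function on the whole plane.

### 1.2. Timing laws

Put $\nu(t;r)=\nu[t-r,t+r]$ and, for $0<\ell\le1$,
$$w(t)=\int\frac{\nu(ds)}{(1+|t-s|)^2},\qquad \Lambda(\ell)=\int\frac{\nu(t;\ell)}{w(t)}\,\nu(dt). \tag{1.2}$$
For smoothness $p$, let $h=h_n(\nu)$ be the least number with $nh^{2p+2}\Lambda(h)\ge1$.

A family $\mathcal V$ of laws is *regular* if for each $\eta\in(0,1]$ there is a $C_\eta$ such that
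$$\int\frac{w(t)\,\nu(t;\ell)}{\nu(t;\eta)^2}\,\nu(dt)\le C_\eta\Lambda(\ell),\qquad \nu\in\mathcal V,\quad 0<\ell\le\eta/4. \tag{1.3}$$
A law is *unimodal* if, apart from a possible atom at its mode, it has a density that is nonincreasing away from the mode. The density may be unbounded or asymmetric.

**Proposition 1.** *The family of all unimodal laws is regular. So is the family consisting of any one law with bounded support.*

Section 2 constructs the estimator and Section 3 states the main theorems. Section 4 reviews earlier work and evaluates the gain from timing. The proofs are in Section 5.

## 2. Estimator

### 2.1. Weighted deconvolution

Zhang weights each count in the Fourier domain and then divides by the expected weighted characteristic function of the error. After this normalisation the bias does not depend on the weights. We may therefore choose different weights for each point $x$ at which $g$ is estimated. We make them inversely proportional to a guess of the local count rate, as is familiar from likelihood reconstruction (Shepp and Vardi (1982)).

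### 2.2. The locally weighted estimator

Let $\gamma\ge0$ be a smooth function vanishing outside $D$, and let $0<\delta\le1/2$. For $x\in D$ put
$$f_x(t,a)=A\gamma(x+ta,a),\qquad b_x(t,a)=\frac1{f_x(t,a)+\delta w(t)}. \tag{2.1}$$
Fix a smooth even function $\theta_0$ with values in $[0,1]$, equal to 0 on $[-1/2,1/2]$ and to 1 outside $[-1,1]$. Let $\theta(\xi,a)=\theta_0\big(\xi\cdot a^\perp/(\delta|\xi|)\big)$ and
$$N(x,\xi)=\iint E_a\big[\theta(\xi,a)\,b_x(t,a)\,e^{i(t-t')\xi\cdot a}\big]\,\nu(dt)\nu(dt'). \tag{2.2}$$
Lemma 5.2 shows that $N\ne0$ for $|\xi|\ge h^{-1/4}$ when $n$ is large.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. A *filter* is a smooth, compactly supported, real radial function $\lambda$ that equals 1 for $|\xi|\le2h^{-1/4}$. Define
$$F_{x,a}(y)=\int e^{-i\xi\cdot y}\,\frac{\{\lambda(\xi)-\chi(h^{1/4}\xi)\}\,\theta(\xi,a)}{N(x,\xi)}\,d\mu,\qquad 
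\varrho(v)=\frac1{4\pi}\int_{\mathbb R}|\omega|\,\chi(h^{1/4}\omega)e^{i\omega v}d\omega,$$
$$K_x(y,a)=\varrho(y\cdot a^\perp)+\int F_{x,a}(y-ta)\,b_x(t,a)\,\nu(dt). \tag{2.3}$$
The estimator is zero outside $D$, and
$$\hat g(x)=\frac1n\sum_{i=1}^nK_x(Y_i-x,a_i),\qquad x\in D. \tag{2.4}$$
The first term of (2.3) is ordinary filtered backprojection, used only at low frequencies. The function $F_{x,a}$ is real because $N(x,-\xi)=\overline{N(x,\xi)}$.

## 3. Asymptotic Properties of the Estimator

### 3.1. Rates of convergence

Let $p=m+\alpha$, with $m$ a positive integer and $0\le\alpha<1$. Following Zhang, let $C_2$ consist of the densities vanishing outside $D$ whose derivatives of order $m$ satisfy
$$\|\partial^\beta g(\cdot+\Delta)-\partial^\beta g\|_2\le B|\Delta|^\alpha,\qquad \Delta\in\mathbb R^2.$$
Define $C_\infty$ in the same way with the supremum norm, adding the condition $g\le B$. We assume that some smooth density, positive on $D$ and zero elsewhere, meets these conditions with a constant smaller than $B$.

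**Theorem 1.** *Let $\mathcal V$ be regular and $x_0\in D$. For large $n$, uniformly in $\nu\in\mathcal V$,*
$$\inf_{\hat g}\sup_{g\in C_2}E\|\hat g-g\|_2^2\ \asymp\ \inf_{\hat g}\sup_{g\in C_\infty}E|\hat g(x_0)-g(x_0)|^2\ \asymp\ h_n(\nu)^{2p}.$$
*The upper bounds hold uniformly over all laws, and are attained by (2.4) with $\gamma=0$, $\delta=1/2$ and $\lambda(\xi)=\chi(h\xi)$.*

### 3.2. Exact mean integrated square error

Let $p>1$ and $|g|_p^2=\int|\xi|^{2p}|\tilde g|^2d\mu$. Let $Q_0$ be the infimum of $|g|_p^2$ over densities vanishing outside $D$, and fix $Q>Q_0$. Let $\Sigma$ be the set of such densities with $|g|_p^2\le Q$, and put
$$R_n(\nu)=\inf_{\hat g}\sup_{g\in\Sigma}E\|\hat g-g\|_2^2,\qquad q(g)=Q-|g|_p^2.$$
Let $\Sigma^\circ$ consist of the smooth members of $\Sigma$ that are positive on $D$ and have $q(g)>0$.

With $\tau=1/\log n$, define the spectrogram of $\nu$ and the *local information*:
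$$S(s,\omega)=\frac1\tau\Big|\int_{|t-s|\le\tau/2}e^{-i\omega t}\nu(dt)\Big|^2,\qquad 
I_g(x,\xi)=E_a\int\frac{S(s,\xi\cdot a)}{Ag(x+sa,a)}\,ds. \tag{3.1}$$
The conventions are $0/0=0$ and $1/\infty=0$. For a positive function $H(x,\xi)$ let
$$P(g,H)=\inf_{\kappa>0}\Big\{\kappa^2q(g)+\frac1n\int_D\int\frac{(1-\kappa|\xi|^p)_+^2}{H(x,\xi)}\,d\mu\,dx\Big\}, \tag{3.2}$$
and put $\rho_n(g)=P(g,I_g)$.

**Theorem 2.** *Let $p>1$ and $Q>Q_0$, and let $\mathcal V$ be regular. Uniformly in $\nu\in\mathcal V$,*
$$R_n(\nu)=(1+o(1))\sup_{g\in\Sigma^\circ}\rho_n(g). \tag{3.3}$$
*For each $\varepsilon>0$, an estimator (2.4) whose $\gamma$ and $\lambda$ are selected from a finite list by a pilot sample has maximal risk at most $(1+\varepsilon)R_n(\nu)$ for large $n$.*

## 4. How Much Does Time of Flight Help?

### 4.1. Zhang, and Bickel and Ritov

Without timing, Johnstone and Silverman (1990) found minimax rates on weighted smoothness classes, and Bickel and Ritov (1995) obtained the rate $n^{-2p/(2p+3)}$ on Lipschitz classes.

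Zhang's Theorems 1–4 give the order of the minimax risks for one fixed law $N(0,\sigma^2)$. His Theorem 5 bounds the ratio of the risks of two particular estimators, with and without timing, by $(\sigma\pi^{3/2}/2)^{2p/(2p+3)}$. This shows a gain when $\sigma<2\pi^{-3/2}$. His Theorem 6 gives upper bounds when $\sigma$ is a negative power of $n$.

### 4.2. Other work

Cavalier (2000) found an exact constant for tomography on analytic classes, and Brenner Miguel and Steck (2023) studied adaptive pointwise rates. Neither paper uses timing.

Weighting by the timing kernel goes back to Snyder, Thomas and Ter-Pogossian (1981) and Tomitani (1981). Vunckx et al. (2010) assess timing through approximations to the local Fisher information. Nuyts et al. (2023) identify the integral of the squared timing kernel as the measure of signal-to-noise gain in a uniform object. These are variance and detectability calculations rather than minimax theorems.

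The filter in (3.2) is due to Pinsker (1980). Our lower bound combines spatial blocking, as in Golubev and Nussbaum (1990), with the van Trees inequality, as in Belitser and Levit (1995). Allard and Bölcskei (2026) obtain Pinsker constants from phase-space volumes for pseudodifferential operators. We know of no earlier exact minimax risk for model (1.1).

### 4.3. The gain in rate

Let $T'$ be an independent copy of $T$, and put $c_\nu(\ell)=\Pr(|T-T'|\le\ell)$. Let $r_n=h_n(\nu)^{2p}$ be the rate in Theorem 1.

**Theorem 3.** (i) *Let $\nu$ be fixed, and either unimodal or of bounded support. If $\nu$ has a square integrable density, then $r_n\asymp n^{-2p/(2p+3)}$. Otherwise $r_n=o(n^{-2p/(2p+3)})$. If $c_\nu(\ell)\asymp\ell^{d}$ as $\ell\to0$, then $r_n\asymp n^{-2p/(2p+2+d)}$.*

(ii) *For $\nu=N(0,\sigma^2)$, uniformly in $0\le\sigma<\infty$,*
$$r_n\asymp n^{-2p/(2p+2)}+\{\min(\sigma,1)/n\}^{2p/(2p+3)}.$$

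For example, a density proportional to $|t|^{-\beta}$ on $[-1,1]$, with $1/2<\beta<1$, has $d=2-2\beta$. An atom gives $d=0$, the rate for direct data. Thus Zhang's remark that his results extend to all symmetric errors cannot apply to his lower bounds. Part (ii) supplies the lower bound for his Theorem 6.

### 4.4. The gain in the constant

Let $R_n^0$ be the minimax risk on $\Sigma$ when only the line, that is $(a,X\cdot a^\perp)$, is observed. For $g\in\Sigma^\circ$ and a timing density $k$, put
$$\mathcal Rg(x,a)=\int g(x+sa)\,ds,\qquad \mathcal J(x,a)=\int\frac{k(t)^2}{Ag(x+ta,a)}\,dt,$$
$$V_0(g)=\frac12\int_DE_a\mathcal Rg(x,a)\,dx,\qquad V_k(g)=\int_DE_a\frac{1}{\mathcal J(x,a)+\mathcal J(x,-a)}\,dx.$$
For either functional $V$, define
$$\mathcal K(V)=\frac{2p+3}{3}\sup_{g\in\Sigma^\circ}q(g)^{\frac3{2p+3}}\Big(\frac{p\,V(g)}{2\pi(p+3)(2p+3)}\Big)^{\frac{2p}{2p+3}}.$$

**Theorem 4.** *Let $p>1$ and $Q>Q_0$. Let $\nu$ be fixed, either unimodal or of bounded support, with density $k\in L_2$. Then*
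$$n^{\frac{2p}{2p+3}}R_n(\nu)\to\mathcal K(V_k),\qquad n^{\frac{2p}{2p+3}}R_n^0\to\mathcal K(V_0),\qquad \mathcal K(V_k)<\mathcal K(V_0).$$
*If $\nu=N(0,\sigma^2)$, then also $\mathcal K(V_k)/\mathcal K(V_0)\le\{\nu(0;2)\,\sigma\pi^{3/2}/2\}^{2p/(2p+3)}$.*

So Zhang's ratio bound holds, with an extra factor below one, for the minimax risks on $\Sigma$, and there is a strict gain for every $\sigma$. The next theorem covers the whole transition to direct data.

**Theorem 5.** *Let $p>1$, $Q>Q_0$ and $\nu_n=N(0,\sigma_n^2)$, where $\sigma_n\to0$ at any speed. With $\phi_\sigma(\xi)=E_a\exp\{-\sigma^2(\xi\cdot a)^2\}$,*
$$R_n(\nu_n)\sim\inf_{\kappa>0}\Big\{\kappa^2(Q-Q_0)+\frac1n\int\frac{(1-\kappa|\xi|^p)_+^2}{\phi_{\sigma_n}(\xi)}\,d\mu\Big\}.$$

### 4.5. Remarks

1. The function $\phi_\sigma$ in Theorem 5 is the one in the variance of Zhang's estimator. For fixed $\sigma>0$ his variance constant is $\sigma\sqrt\pi$, whereas the proof of Theorem 4 gives $V_k\le\nu(0;2)\,\sigma\sqrt\pi$.
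2. The estimators use $\nu$, $p$ and, in Theorem 2, $Q$. We do not treat adaptation, attenuation or transverse blur.
3. On $C_2$ and $C_\infty$ we obtain rates only. No lower bound is claimed for families that are not regular.

## 5. Proofs of the Results

Throughout, $h=h_n(\nu)$, $\Lambda=\Lambda(h)$ and $n$ is large. Constants and $o(1)$ terms are uniform in $\nu\in\mathcal V$ and $x\in D$. They may depend on $\gamma$ and $\delta$ unless we say otherwise. We often omit the subscript $x$.

### 5.1. Preliminary lemmas

The results of this subsection do not use (1.3). From (1.2),
$$\int w=2,\quad w\le1,\quad w(s)\le(1+|s-t|)^2w(t),\quad \nu(t;r)\le(1+r)^2w(t). \tag{5.1}$$
The triangular function and the Fejér kernel are a nonnegative Fourier pair. Using each in turn as a weight gives, for any finite positive measure $\varpi$ on the line,
$$\int_{-r/2}^{r/2}|\tilde\varpi|^2\ \asymp\ \int_{-r}^r|\tilde\varpi|^2\ \asymp\ r\,(\varpi\otimes\varpi)\{|t-t'|\le1/r\}, \tag{5.2}$$
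with absolute constants.

**Lemma 5.1.** *For $0<\ell\le1$ and $1\le M\le1/\ell$, with absolute constants, $c\ell\le\Lambda(\ell)\le4$, $\Lambda(M\ell)\le CM\Lambda(\ell)$, and*
$$\iint\frac{\nu(dt)\nu(dt')}{(1+|t-t'|/\ell)^3\,w(t)}\le C\Lambda(\ell).$$

*Proof.* The bound $\Lambda(\ell)\le4$ follows from (5.1). Let $E_i=[i\ell,(i+1)\ell)$ and $z_i=\nu(E_i)\,w(i\ell)^{-1/2}$, so that $\sum z_i^2\le4\Lambda(\ell)$. By (5.1) and Cauchy's inequality, the measure $w(t)^{-1}\nu(dt)\nu(dt')$ gives $\bigcup_iE_i\times E_{i+j}$ mass at most
$$4(1+|j|\ell)\sum_iz_iz_{i+j}\le16(1+|j|\ell)\Lambda(\ell).$$
Summing over $j$ proves the last two assertions. Finally,
$$1=\Big(\sum z_iw(i\ell)^{1/2}\Big)^2\le4\Lambda(\ell)\sum w(i\ell)\le C\Lambda(\ell)/\ell.\qquad\square$$

Consequently
$$nh^{2p+2}\Lambda\asymp1,\qquad h\le Cn^{-1/(2p+3)},\qquad h^{1/4}/\tau\to0. \tag{5.3}$$

Only $|t-t'|\le2$ contributes to $f_x(t,a)=\int\gamma(x+(t-t')a)\nu(dt')$. So $f_x$ and each of its derivatives is $O(w(t))$. Also $|w'|\le2w$ almost everywhere. Writing $\partial_a$ for the angular derivative, we obtain
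$$b\ge\frac{1}{(9\|\gamma\|_\infty+1)w},\qquad |\partial_a^jb|+|\partial_t\partial_a^jb|+|\nabla_x\partial_a^jb|\le\frac{C_j}{w(t)}. \tag{5.4}$$
The function $\bar f(y,a)=A\gamma(x+y,a)+\delta w(y\cdot a)$ has gradient $O(w(y\cdot a))$, and $\bar f(ta,a)=1/b(t,a)$. Hence
$$|b(t,a)\bar f(y,a)-1|\le C|y-ta|(1+|y-ta|)^2. \tag{5.5}$$
For every density $g$ vanishing outside $D$, (5.1) gives
$$A1_D(x+y,a)\le9w(y\cdot a),\qquad \int_DAg(x+y,a)\,dx\le9w(y\cdot a). \tag{5.6}$$

Define
$$J(x,\xi)=J_\gamma(x,\xi)=E_a\Big[\theta(\xi,a)\int S(s,\xi\cdot a)\,b_x(s,a)\,ds\Big].$$
This function is even in $\xi$, and $0\le J\le I_\gamma$.

**Lemma 5.2.** *For $|\xi|\ge1$ and every multi-index $\beta$,*
$$|\partial_\xi^\beta N|\le C|\xi|^{-|\beta|}\Lambda(1/|\xi|),\qquad |\nabla_xN|\le C\Lambda(1/|\xi|),\qquad |N-J|\le C\Big(\tau+\frac1{\tau|\xi|}\Big)\Lambda(1/|\xi|).$$
*For all $\xi\ne0$, $J\ge c\,\Lambda(\min(\tau/2,1/|\xi|))$, where $c$ depends only on a bound for $\|\gamma\|_\infty$. In particular, $N/J\to1$ uniformly on $|\xi|\ge h^{-1/4}$.*

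*Proof.* On the support of $\theta$ we have $|\partial_a(\xi\cdot a)|\ge\delta|\xi|/2$. Repeated integration by parts gives, for smooth $\psi(a)$ and every $j$,
$$\big|E_a[\theta\psi e^{iu\xi\cdot a}]\big|\le C_j\|\psi\|_{C^j}(1+|u||\xi|)^{-j}. \tag{5.7}$$
The same holds for derivatives of $\theta$, with the appropriate powers of $1/|\xi|$. Each $\xi$-derivative in (2.2) produces a factor $1/|\xi|$ or $t-t'$. The first two bounds therefore follow from (5.4), (5.7) and Lemma 5.1.

Expanding the square in $S$,
$$\int S(s,\omega)b(s,a)\,ds=\iint e^{i(t-t')\omega}\,b^\tau(t,t',a)\,\nu(dt)\nu(dt'), \tag{5.8}$$
where $b^\tau$ is $\tau^{-1}$ times the integral of $b(s,a)$ over $\{s:|s-t|,|s-t'|\le\tau/2\}$. This interval has length $(\tau-|t-t'|)_+$. So (5.4) gives
$$|\partial_a^j\{b^\tau(t,t',a)-b(t,a)\}|\le C_j(\tau+|t-t'|/\tau)/w(t). \tag{5.9}$$
Now (5.7) and Lemma 5.1 give the bound on $N-J$.

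For the lower bound, let $r=|\xi|$. When $|\xi\cdot a|\le r/2$ we have $\theta=1$, and on that range $\xi\cdot a$ has density at least $1/(\pi r)$. Use $b\ge c/w$, and apply (5.2) to the restriction of $\nu$ to each window. A pair with $|t-t'|\le\tau/2$ lies in the window for a set of $s$ of length at least $\tau/2$, on which $w(s)\asymp w(t)$. This proves the bound. $\square$

**Lemma 5.3.** *Let $F_a$ be real functions with $|F_a(y)|\le G(1+|y|/\ell)^{-12}$, where $\ell\le1$. Put $d=|y-ta|+|y-t'a|$ and*
$$\Phi(W)=E_a\iiint F_a(y-ta)F_a(y-t'a)\,W(y,t,t',a)\,dy\,\nu(dt)\nu(dt').$$
(a) *If $|W|\le C(1+d)^2/w(t)$, then $|\Phi(W)|\le CG^2\ell^2\Lambda(\ell)$.*

(b) *Suppose that $\ell=h$ and that $|W-b(t,a)|\le Cd(1+d)^2/w(t)$ wherever the product of the two $F_a$ is nonzero. Then*
$$\Phi(W)=\int E_a\Big[|\tilde F_a(\xi)|^2\int S(s,\xi\cdot a)b(s,a)\,ds\Big]d\mu+o(G^2h^2\Lambda).$$

*Proof.* The product of the two $F_a$ is at most $G^2(1+d/\ell)^{-12}$. Since $d\ge|t-t'|$ and $d\ge|y-ta|$,
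$$\int(1+d/\ell)^{-9}dy\le C\ell^2(1+|t-t'|/\ell)^{-6}.$$
Lemma 5.1 now gives (a).

In (b), the same estimate shows that replacing $W$ by $b(t,a)$ costs $O(hG^2h^2\Lambda)$. By (5.9), replacing $b$ by $b^\tau$ costs $O((\tau+h/\tau)G^2h^2\Lambda)$. The remaining integral over $y$ equals $\int|\tilde F_a|^2e^{i(t-t')\xi\cdot a}d\mu$. Apply (5.8). $\square$

### 5.2. Upper bounds

We first show that
$$E\hat g(x)=\int e^{i\xi\cdot x}\lambda(\xi)\tilde g(\xi)\,d\mu. \tag{5.10}$$
Since $Y\cdot a^\perp=X\cdot a^\perp$, polar coordinates show that the first term of (2.3) contributes (5.10) with $\chi(h^{1/4}\xi)$ in place of $\lambda$. The second term has expectation
$$\iint E_a\Big[b(t,a)\int g(z)F_{x,a}\big(z-x+(t'-t)a\big)dz\Big]\nu(dt)\nu(dt').$$
This converges absolutely, because $F_{x,a}$ decays rapidly and $\nu(dt)/w(t)$ has bounded mass on unit intervals. Insert the definition of $F_{x,a}$. By (5.7) we may integrate over $(t,t')$ before $\xi$. This produces $N$, which cancels the denominator and proves (5.10).

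Next consider a part of $\lambda-\chi(h^{1/4}\cdot)$ supported on $|\xi|\asymp1/\ell$, whose derivatives of order $j$ are $O(\ell^j)$. By Lemma 5.2, the corresponding part of $F_{x,a}$ satisfies the hypothesis of Lemma 5.3 with $G=C\ell^{-2}/\Lambda(\ell)$. Part (a), with $W=b(t,a)b(t',a)w(y\cdot a)$, shows that the corresponding part $K'$ of (2.3) satisfies
$$E_a\int K'(y,a)^2\,w(y\cdot a)\,dy\le C\ell^{-2}/\Lambda(\ell). \tag{5.11}$$

Now take the filter $\chi(\ell\xi)$ with $h\le\ell\le h^{1/4}/2$. Write $\chi(\ell\xi)-\chi(h^{1/4}\xi)$ as a telescoping sum over scales with consecutive ratios in $[2,4]$. Minkowski's inequality, (5.6), (5.11) and $|\varrho|\le Ch^{-1/2}$ give
$$EK_x(Y-x,a)^2\le C\|g\|_\infty\,\ell^{-2}/\Lambda+Ch^{-1}. \tag{5.12}$$

**Proof of the upper bounds in Theorem 1.** By (5.10), the mean is the convolution of $g$ with a rapidly decreasing kernel of width $h$ whose moments of positive order vanish. Taylor's formula bounds the bias by $Ch^p$ in the norm of the class.

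On $C_\infty$, (5.12) and (5.3) bound the variance by $Ch^{2p}$. For the integrated variance, note that $K_x$ does not depend on $x$ when $\gamma=0$. We can therefore integrate over $x$ first and use the second inequality of (5.6). This gives $Ch^{2p}$ for every density. $\square$

We turn to Theorem 2. As $p>1$, the set $\Sigma$ is compact in the supremum norm. The subset $\Sigma^\circ$ is dense in the Sobolev norm. To see this, contract the support, mollify, and mix with a smooth density positive on $D$. Then mix with one such density having $q>0$.

Put $D_\zeta=\{|x|\le1-\zeta\}$. Call $\mathcal C\subset\Sigma^\circ$ *interior* if $\inf_{\mathcal C}q>0$ and its members have a common positive lower bound on each $D_\zeta$.

**Lemma 5.4.** *Let $\mathcal C$ be interior. The following hold for $\gamma\in\mathcal C$ and large $n$, with constants that depend on $\mathcal C$ but not on $\gamma$ or $\delta$.*

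(a) *For $x\in D_\zeta$ and $r\ge1/h$,*
$$\int_{|\xi|\le r}I_\gamma\,d\mu\le C_\zeta r^2\Lambda,\qquad \int_{|\xi|\le r}(I_\gamma-J)\,d\mu\le C_\zeta\,\delta r^2\Lambda.$$

(b) *There is an $M$ such that, for $H=I_\gamma$ and $H=J$, both $P(\gamma,H)/h^{2p}$ and $\kappa^{1/p}/h$ lie in $[1/M,M]$. Here $\kappa$ is the minimiser in (3.2).*

(c) $0\le P(\gamma,J)-\rho_n(\gamma)\le(C\zeta+C_\zeta\delta)h^{2p}$.

*Proof.* (a) Put $\eta=\zeta/4$ and $\Psi(s)=w(s)/\nu(s;2\eta)^2$. We have $c_\zeta\nu(s;2\eta)\le f_x(s,a)\le Cw(s)$. Therefore
$$1/f_x\le C_\zeta\Psi,\qquad 0\le1/f_x-\theta b_x\le C_\zeta(1-\theta+\delta)\Psi.$$
If $|s-t|\le\tau/2\le\eta$, then $\Psi(s)\le4w(t)/\nu(t;\eta)^2$. Hence (5.2) and (1.3) give
$$\int_{-r}^r\int S(s,\omega)\Psi(s)\,ds\,d\omega\le Cr\int\frac{w(t)\nu(t;1/r)}{\nu(t;\eta)^2}\,\nu(dt)\le C_\zeta r\Lambda.$$
For fixed $a$, use the coordinates $\xi\cdot a$ and $\xi\cdot a^\perp$. The second ranges over an interval of length at most $2r$, and of length at most $2\delta r$ where $\theta\ne1$. Both inequalities follow.

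(b) By Lemmas 5.1 and 5.2, for $M'\ge1$,
$$I_\gamma\ge J\ge c\Lambda/M'\qquad\text{on }|\xi|\le M'/h. \tag{5.13}$$
Taking $\kappa=h^p$ gives $P\le Ch^{2p}$, so the minimiser satisfies $\kappa\le Ch^p$. Put $r=(2\kappa)^{-1/p}$. If $r\ge1/h$, then (a) and Cauchy's inequality show that the second term of (3.2) is at least
$$\frac1{4n}\int_{D_{1/2}}\int_{|\xi|\le r}\frac{d\mu\,dx}{I_\gamma}\ge\frac{cr^2}{n\Lambda}\ge c(rh)^2h^{2p}.$$
Thus $rh\le C$. This gives $\kappa\ge ch^p$, and hence $P\ge\kappa^2q\ge ch^{2p}$.

(c) Use the minimiser for $I_\gamma$. The difference is at most
$$n^{-1}\int_D\int_{|\xi|\le M/h}(1/J-1/I_\gamma)\,d\mu\,dx.$$
On $D_\zeta$, apply (a) and (5.13). On its complement, apply (5.13) alone. $\square$

**Proof of the upper bound in Theorem 2.**

*Step 1: a finite list.* Fix $\varepsilon\in(0,1/2)$ and $\gamma_0\in\Sigma^\circ$. The set $\mathcal C=(1-\varepsilon)\Sigma^\circ+\varepsilon\gamma_0$ is interior, because $q$ is concave. By Lemma 5.4 we can fix $\delta$ so that $P(\gamma,J_\gamma)\le(1+\varepsilon)\rho_n(\gamma)$ throughout $\mathcal C$.

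Let $|g|_{p,R}^2$ be the part of $|g|_p^2$ coming from $|\xi|\le R$. Given $g\in\Sigma$, choose $\gamma\in\mathcal C$ close to $(1-\varepsilon)g+\varepsilon\gamma_0$, and then $R$ large, so that
$$\sup\{(1-\varepsilon)g-\gamma\}<\delta/9,\qquad (1-\varepsilon)(Q-|g|_{p,R}^2)<q(\gamma). \tag{5.14}$$
These are open conditions on $g$ in the supremum norm. By compactness, there are $\gamma_1,\dots,\gamma_L\in\mathcal C$ and a single $R$ such that the sets $U_j$ defined by (5.14) with $\gamma=\gamma_j$ cover $\Sigma$.

For $g\in U_j$, (5.6) gives $(1-\varepsilon)Ag(x+y,a)\le\bar f(y,a)$, where $\bar f$ is built from $\gamma_j$. If also $g\in\Sigma^\circ$, it follows that $I_g\ge(1-\varepsilon)J_{\gamma_j}$, while $(1-\varepsilon)q(g)\le q(\gamma_j)$. Thus
$$\sup_{g\in\Sigma^\circ}\rho_n(g)\le\frac{1+\varepsilon}{1-\varepsilon}\max_j\rho_n(\gamma_j). \tag{5.15}$$

*Step 2: the estimator for $U_j$.* Let $\gamma=\gamma_j$, let $\kappa$ be the minimiser for $P(\gamma,J)$, and let $\zeta>0$ be small. Choose a smooth radial $\lambda_*$, equal to 1 near the origin and supported in $|\xi|\le2$, such that
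$$(1-|\xi|^p)_+\le\lambda_*\le1,\qquad \int\{\lambda_*^2-(1-|\xi|^p)_+^2\}\,d\xi\le\zeta.$$
Let $\hat g_j$ be (2.4) with $\lambda(\xi)=\lambda_*(\kappa^{1/p}\xi)$. For large $n$ this filter equals 1 on $|\xi|\le R$. For $g\in U_j$, the integrated square bias is therefore at most
$$\kappa^2(Q-|g|_{p,R}^2)\le\kappa^2q(\gamma)/(1-\varepsilon).$$

Choose a fixed $\zeta'\le\zeta$ so small that $\lambda=1$ on the support of $\chi(h\xi/\zeta')$. By (5.12), the part of the estimator belonging to the filter $\chi(h\xi/\zeta')$ has integrated variance at most $(C\zeta^2+o(1))h^{2p}$. Here $C$ does not depend on $\zeta$.

Let $K'$ be the part of (2.3) belonging to $\lambda'=\lambda-\chi(h\cdot/\zeta')$. Apply Lemma 5.3(b) with $W=b(t,a)b(t',a)\bar f(y,a)$, which is allowed by (5.5). Since $\theta^2\le\theta$ and $N/J\to1$,
$$(1-\varepsilon)EK'(Y-x,a)^2\le\int\frac{\lambda'^2J}{|N|^2}\,d\mu+o\Big(\frac1{h^2\Lambda}\Big)\le\int\frac{\lambda^2}{J}\,d\mu+o\Big(\frac1{h^2\Lambda}\Big).$$
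Combining the two parts by Minkowski's inequality and using (5.13), we get
$$\sup_{g\in U_j}E\|\hat g_j-g\|_2^2\le\frac{P(\gamma_j,J)}{1-\varepsilon}+(C\zeta+o(1))h^{2p}.$$
For small $\zeta$ this is at most $(1+6\varepsilon)\rho_n(\gamma_j)$. By (5.11) and (5.12), the risk of $\hat g_j$ is $O(h^{2p})$ on all of $\Sigma$.

*Step 3: selection.* Apply the estimator of Theorem 1 to the first $\lfloor n/\log n\rfloor$ observations, and project it onto the closed convex set $\Sigma$. Its variance bound and (5.10) show that this pilot is uniformly consistent in $L_2$.

On the compact set $\Sigma$, the $L_2$ and supremum topologies agree. So there is an $r_0>0$ such that every $L_2$ ball of radius $r_0$ in $\Sigma$ lies in some $U_j$. Choose such an index for the ball around the pilot, and compute $\hat g_j$ from the remaining observations.

Omitting the pilot sample multiplies the variance by $1+o(1)$. The event that $g$ is outside the selected set has probability $o(1)$ and is independent of the remaining observations, so it contributes $o(h^{2p})$. The maximal risk is therefore at most $(1+6\varepsilon+o(1))\max_j\rho_n(\gamma_j)$. $\square$

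### 5.3. Lower bounds

Let $\gamma$ be a smooth density, positive on $D$ and zero elsewhere. Let $|u|\le G$, with $u$ supported within distance $\ell\le\zeta/32$ of a point $x\in D_\zeta$. Then
$$E_a\int\frac{(Au)^2}{A\gamma}\,dy\le C\,E_a\int\frac{(Au)^2\,w((y-x)\cdot a)}{(A\gamma)^2}\,dy\le C_\zeta G^2\ell^2\Lambda(\ell). \tag{5.16}$$
The first inequality follows from (5.6). For the second, expand $(Au)^2$ as an integral over $(t,t')$. Where the integrand is nonzero, $|t-t'|\le2\ell$ and $y$ lies within $\ell$ of $x+ta$. There $w((y-x)\cdot a)\le4w(t)$ and $A\gamma(y,a)\ge c_\zeta\nu(t;\zeta/4)$. Now apply (1.3) and Lemma 5.1.

**Proof of the lower bounds in Theorem 1.** Let $\gamma$ be the density assumed in Section 3.1. Take a smooth $\psi$ supported in the unit disc, with $\int\psi=0$ and $\psi(0)\ne0$. Place a number of order $h^{-2}$ of disjoint bumps $c_1h^p\psi((x-x_i)/h)$ in $D_{1/2}$.

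For small $c_1$, adding any subset of the bumps to $\gamma$ gives a member of $C_2$ that is at least $\gamma/2$. By (5.16) and (5.3), changing one bump changes the law of one observation by at most $Cc_1^2/n$ in $\chi^2$ divergence. Each bump has squared norm of order $h^{2p+2}$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the lower bound $ch^{2p}$.

A single bump at $x_0$ and the two-point bound (ibid., Theorem 2.2) give the result for $C_\infty$. $\square$

**Proof of the lower bound in Theorem 2.** By (5.15) it suffices to fix $\gamma\in\Sigma^\circ$ and prove that $R_n(\nu)\ge(1-o(1))\rho_n(\gamma)$ uniformly in $\nu$.

We choose a small $\varepsilon$, then a small $\delta$, then a large $L$. The symbol $o_L(1)$ denotes a term that vanishes as $n\to\infty$ and then $L\to\infty$. In this proof $C$ does not depend on $\varepsilon$, $\delta$ or $L$. The constant $C_\varepsilon$ may depend on $\varepsilon$, and $C_L$ on all three.

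*Step 1: the variance profile.* Let $\kappa$ be the minimiser for $P(\gamma,J)$, and put
$$\lambda=(1-\kappa|\xi|^p)_+,\qquad v=\frac{\lambda}{(1-\lambda)nJ}.$$
Differentiating (3.2) in $\kappa$ gives Pinsker's identities
$$\int_D\int|\xi|^{2p}v\,d\mu\,dx=q(\gamma),\qquad \int_D\int\frac{d\mu\,dx}{nJ+1/v}=P(\gamma,J)\ge\rho_n(\gamma).$$
Restrict both integrals to $\Omega=\{x\in D_\varepsilon,\ \varepsilon/h\le|\xi|<\kappa^{-1/p}\}$. By (5.13), this reduces the second by at most $C\varepsilon h^{2p}$. On $\Omega$ we have $v\le C_\varepsilon h^{2p+2}$.

Tile the plane with squares of side $Lh$ and centres $x_c$. Put $\xi_j=2\pi j/(Lh)$ for $j\in\mathbb Z^2$. Our indices are the pairs $i=(c,j)$ with $(x_c,\xi_j)\in\Omega$, and there are at most $Ch^{-2}$ of them. Each corresponds to a cell of unit measure for $dx\,d\mu$. Write $J_i$ and $v_i$ for the values at $(x_c,\xi_j)$.

By Lemma 5.2, on $\varepsilon/2\le h|\xi|\le2M$ the function $J/\Lambda$ is within $o(1)$ of a uniformly bounded, uniformly Lipschitz function of $(x,h\xi)$. It is also bounded away from zero. Riemann summation therefore gives
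$$\sum_i|\xi_j|^{2p}v_i\le q(\gamma)+o_L(1),\qquad \sum_i\frac1{nJ_i+1/v_i}\ge\rho_n(\gamma)-(C\varepsilon+o_L(1))h^{2p}. \tag{5.17}$$

*Step 2: the perturbations.* Let $\psi_c$ be the indicator of square $c$ convolved with a fixed smooth probability density, rescaled to have support of radius $\varepsilon Lh$. Put
$$e_j(x)=\frac{\cos(\xi_j\cdot x)+\sin(\xi_j\cdot x)}{Lh},\qquad u_i=\psi_ce_j.$$
The transform $\tilde\psi_c$ vanishes at every nonzero $\xi_j$. Hence $\int u_i=0$, and the $e_j$ are orthonormal in $L_2(\psi_c\,dx)$. Since $\sum_c\psi_c\le1$, Bessel's inequality gives, for $u\in L_2$,
$$\sum_i\langle u,u_i\rangle^2\le\|u\|_2^2,\qquad \sum_j|\tilde u_{(c,j)}(\xi)|^2\le(Lh)^2. \tag{5.18}$$
Also $1-C\varepsilon\le\|u_i\|_2^2\le1$, because $\psi_c(1-\psi_c)$ is supported on a set of area at most $C\varepsilon(Lh)^2$.

Let $B_j$ be the set of points within $L^{-1/2}/h$ of $\xi_j$ or $-\xi_j$. The function $|\tilde u_i|/(Lh)$ decays faster than any power of $Lh$ times the distance to $\pm\xi_j$. Therefore
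$$|\tilde u_i(\xi)|^2\le C_\varepsilon L^{-1}h^2(1+h|\xi|)^{-2p-4},\qquad \xi\notin B_j. \tag{5.19}$$
In particular $|u_i|_p^2\le(1+o_L(1))|\xi_j|^{2p}$.

*Step 3: the prior.* Let the $Z_i$ be independent, with a common smooth, symmetric, compactly supported density of variance 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Put
$$\vartheta_i=\{(1-\varepsilon)v_i\}^{1/2}Z_i,\qquad U=\sum_i\vartheta_iu_i,\qquad g_\vartheta=\gamma+U.$$
At most $C_L$ of the $u_i$ are nonzero at any point. So $\|U\|_\infty\le C_Lh^p$, and $g_\vartheta$ is a density with $g_\vartheta\ge(1-o(1))\gamma$.

By (5.17), $E|U|_p^2\le(1-\varepsilon/2)q(\gamma)$ for large $L$ and $n$. Bounded overlap shows that derivatives of $\sum z_iu_i$ of integer order $l$ have $L_2$ norm at most $C_Lh^{-l}(\sum z_i^2)^{1/2}$. By interpolation, the Gram matrix of the $u_i$ for $|\cdot|_p$ has operator norm at most $C_Lh^{-2p}$. Its squared entries thus sum to at most $C_Lh^{-2-4p}$, and
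$$\operatorname{var}(|U|_p^2)\le C_L\,(\max v_i)^2\,h^{-2-4p}\le C_Lh^2.$$
The cross term between $\gamma$ and $U$ in $|g_\vartheta|_p^2$ is $O(\|U\|_2)=o(1)$, because $\gamma$ is smooth. Hence $\Pr(g_\vartheta\notin\Sigma)\to0$.

All the $g_\vartheta$ lie in an $L_2$ ball of radius $C_Lh^p$. Projecting an estimator onto that ball cannot increase its loss at any $g_\vartheta$, and makes the loss $O(h^{2p})$. It follows that $R_n(\nu)$ is at least the Bayes risk minus $o(h^{2p})$.

*Step 4: the information.* The Fisher information for $\vartheta_i$ in one observation is at most $(1+o(1))\mathcal I_i$, where $\mathcal I_i=E_a\int(Au_i)^2/A\gamma\,dy$. Define $b'$ and $\bar f'$ at $x_c$, using a second number $\delta'$ in place of $\delta$. Then
$$\frac1{A\gamma(x_c+y,a)}\le\frac1{\bar f'(y,a)}+\frac{\delta'\,w(y\cdot a)}{A\gamma(x_c+y,a)^2}.$$
By (5.16), the last term contributes at most $C_L\delta'\Lambda$ to $\mathcal I_i$. To the first, apply Lemma 5.3(b) with $F_a=u_i(x_c+\cdot)$, $G=C_L/h$ and $W=1/\bar f'$. Since $b'\le1/f_{x_c}$ and $\delta'$ is arbitrary,
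$$\mathcal I_i\le\int|\tilde u_i(\xi)|^2I_\gamma(x_c,\xi)\,d\mu+o(\Lambda).$$

Outside $B_j$, use (5.19) and Lemma 5.4(a) on discs of radii $2^l/h$. That part of the integral is at most $C_\varepsilon\Lambda/L$. On $B_j$ we have $J(x_c,\xi)\le J_i+o_L(1)\Lambda$. Thus
$$\mathcal I_i\le J_i+o_L(1)\Lambda+\int_{|\xi|\le2M/h}|\tilde u_i|^2(I_\gamma-J)(x_c,\xi)\,d\mu.$$
Sum over $i$, using the second inequality of (5.18) and Lemma 5.4(a). This gives
$$\sum_i(\mathcal I_i-J_i)_+\le(C_\varepsilon\delta+o_L(1))\,h^{-2}\Lambda. \tag{5.20}$$

*Step 5: conclusion.* We use the van Trees inequality (Gill and Levit (1995)) in the following form. In a smooth one-parameter model with sample information at most $\mathcal I$, under a smooth compactly supported prior with information $\mathcal I_0$, any estimator of an affine function with slope $s$ has Bayes risk at least $s^2/(\mathcal I+\mathcal I_0)$. Our densities are linear in $\vartheta_i$ and have bounded scores, so the inequality applies.

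Apply it to $\langle g_\vartheta,u_i\rangle$, whose slope in $\vartheta_i$ is $\|u_i\|_2^2$, conditionally on the other coordinates. By (5.18), the Bayes risk is at least
$$(1-C\varepsilon)\sum_i\frac1{n\mathcal I_i+1/v_i}\ge(1-C\varepsilon)\Big\{\sum_i\frac1{nJ_i+1/v_i}-\sum_i\frac{(\mathcal I_i-J_i)_+}{nJ_i^2}\Big\}.$$
By (5.13), (5.17) and (5.20), this is at least
$$\rho_n(\gamma)-(C\varepsilon+C_\varepsilon\delta+o_L(1))h^{2p}.$$
Let $n\to\infty$, $L\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in that order. Since $\rho_n(\gamma)\asymp h^{2p}$, the proof is complete. $\square$

### 5.4. Comparison of timing laws

All our quantities are invariant under translation of $\nu$, so we take the mode of a unimodal law to be 0. Its density part is denoted by $k$.

**Proof of Proposition 1.** If $\nu$ has bounded support, compactness gives a positive lower bound for $\nu(t;\eta)$ on that support. Since $w\le1$, (1.3) follows.

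If $\nu$ is unimodal, then $\nu(0;r)/r$ is nonincreasing. Hence
$$w(0)=\int_0^\infty2(1+r)^{-3}\nu(0;r)\,dr\le C\nu(0;\eta/2)/\eta.$$
For $|t|\le\eta/2$ this gives $\nu(t;\eta)\ge c\eta\,w(t)$. That range contributes at most $C\eta^{-2}\Lambda(\ell)$ to (1.3).

For $t>\eta/2$ and $\ell\le\eta/4$,
$$k(t)\le k(t-\ell),\qquad \nu(t;\ell)\le2\ell\,k(t-\ell),\qquad \nu(t;\eta)\ge\eta\,k(t-\ell)/4.$$
Negative $t$ is treated in the same way. These ranges contribute at most $C\eta^{-2}\ell\int w\le C\eta^{-2}\Lambda(\ell)$. $\square$

**Proof of Theorem 3.** Let $\nu$ be unimodal and $\ell\le1/4$. For $|t|\le1$ we have $w(t)\asymp\nu(0;1)$. For $|t|>1$, monotonicity gives $\nu(t;\ell)\le C\ell\min\{w(t),\nu(0;1)\}$. Together with $\Lambda(\ell)\ge c\ell$, this yields
$$\Lambda(\ell)\asymp\ell+c_\nu(\ell)/\nu(0;1), \tag{5.21}$$
with absolute constants. For the normal law, the right side is of order $\min\{1,\ell/\min(\sigma,1)\}$. Part (ii) follows from (5.3).

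For a fixed law, (5.2) shows that $c_\nu(\ell)/\ell\asymp\int_{|\omega|\le1/\ell}|\tilde\nu|^2$. This is bounded away from zero. By Plancherel's theorem, it stays bounded if $\nu$ has an $L_2$ density and tends to infinity otherwise. Moreover $\Lambda(\ell)\asymp c_\nu(\ell)$, by (5.21) in the unimodal case and because $w\asymp1$ on a bounded support. Part (i) follows from (5.3). $\square$

**Proof of Theorem 4.** By (3.3) and (5.15), it suffices to find the limit of the normalised $\rho_n(g)$ for each fixed $g\in\Sigma^\circ$. By Lemma 5.4(c), we may find that of $P(g,J_g)$ and then let $\delta\to0$.

We use the following observation. Suppose that $N/H\to1$ uniformly on $|\xi|\ge h^{-1/4}$ and that $1/H\le C(1+|\xi|)$. Then
$$P(g,J_g)\sim P(g,H). \tag{5.22}$$
Indeed, $N/J\to1$ on the same set, and the lower frequencies contribute $O(n^{-1}h^{-3/4})=o(h^{2p})$ to both sides.

*With timing.* Write $\xi=re$ with $|e|=1$, and put $\Gamma_t(u)=E_a[\theta\,b(t,a)e^{iue\cdot a}]$. Then
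$$rN=\iint k(t)\,k(t-u/r)\,\Gamma_t(u)\,du\,dt. \tag{5.23}$$
By (5.7), $|\Gamma_t(u)|\le C(1+|u|)^{-6}/w(t)$. By Fourier inversion,
$$\int\Gamma_t(u)\,du=b(t,e^\perp)+b(t,-e^\perp).$$

We have $k\in L_2(dt/w)$. This is clear for bounded support, and in the unimodal case $k\le4w$ outside $[-1,1]$. By (5.1), translation by $s$ has norm at most $1+|s|$ on this space, and it is strongly continuous. Dominated convergence in (5.23) gives, uniformly in $x$ and $e$,
$$rN\to c_\delta(x,e):=\int k(t)^2\{b_x(t,e^\perp)+b_x(t,-e^\perp)\}\,dt.$$
The limit is bounded away from zero, so (5.22) applies with $H=c_\delta/r$.

With $V^\delta=\int_DE_e\,c_\delta^{-1}\,dx$, the second term of (3.2) becomes
$$\frac{V^\delta}{2\pi n}\int_0^\infty(1-\kappa r^p)_+^2r^2\,dr=\frac{p^2V^\delta\,\kappa^{-3/p}}{3\pi(p+3)(2p+3)\,n}.$$
Minimising over $\kappa$ gives $n^{-2p/(2p+3)}$ times the expression in the definition of $\mathcal K$, with $V^\delta$ in place of $V(g)$. Finally, $V^\delta\downarrow V_k(g)$ as $\delta\downarrow0$.

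*Without timing.* Let $\nu_n$ be uniform on $[-n^3,n^3]$, with height $k_n$. Given $X$ and $a$, the law of $Y\cdot a$ is within $n^{-3}$ of $\nu_n$ in total variation. So the experiment is within $n^{-2}$ of the one in which we observe the lines together with independent noise. Estimators may be projected onto $\Sigma$, which bounds the loss, and randomisation does not help under convex loss. Thus $R_n^0=R_n(\nu_n)+O(n^{-2})$. Theorem 2 applies because each $\nu_n$ is unimodal.

On the support, $w\ge k_n/2$. For $|t|\le n^3-n$ we have $f_x=k_n\mathcal Rg(x,a)$ and $w=(2+o(1))k_n$. The remaining $t$ have probability $n^{-2}$. Hence (5.23) gives
$$rN\to\frac{2}{\mathcal Rg(x,e^\perp)+2\delta}$$
uniformly for $r\ge1$. The preceding calculation now yields $\mathcal K(V_0)$.

*Strict inequality.* Integration along chords gives the bound in Zhang's Lemma 5.4:
$$V_0(g)=\int g(z)\,E_a\sqrt{1-(z\cdot a)^2}\,dz\ge2/\pi.$$
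Let $\varphi(s)=g(x+sa)/\mathcal Rg(x,a)$, a probability density on $[-2,2]$. Then $Ag(x+ta,a)=\mathcal Rg(x,a)\,(k*\varphi)(t)$. Fix $\omega_0\ne0$ with $\tilde k(\omega_0)\ne0$. By Cauchy's inequality,
$$\mathcal J\cdot\mathcal Rg=\int\frac{k^2}{k*\varphi}\ge1+\|k-k*\varphi\|_1^2\ge1+|\tilde k(\omega_0)|^2\{1-|\tilde\varphi(\omega_0)|\}^2.$$

Where $\mathcal Rg\ge1/10$, the density $\varphi$ is bounded uniformly over $\Sigma$, so $|\tilde\varphi(\omega_0)|$ is bounded away from 1. There $\mathcal J\cdot\mathcal Rg\ge1+c$, with $c>0$ independent of $g$. The set where $\mathcal Rg<1/10$ contributes at most $\pi/20\le V_0/4$ to $V_0$. Therefore
$$V_k\le\frac{1+c/4}{1+c}\,V_0\qquad\text{on }\Sigma^\circ,$$
and $\mathcal K(V_k)<\mathcal K(V_0)$.

For the normal law, Cauchy's inequality gives $1/\mathcal J\le\|k\|_2^{-4}\int k(t)^2Ag(x+ta,a)\,dt$. Also $\mathcal J(x,a)=\mathcal J(x,-a)$, and
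$$\int_DAg(x+ta,a)\,dx\le\nu(t;2)\le\nu(0;2).$$
Hence $V_k\le\nu(0;2)/(2\|k\|_2^2)=\nu(0;2)\,\sigma\sqrt\pi$. Combining this with $V_0\ge2/\pi$ gives the ratio bound. $\square$

**Proof of Theorem 5.** Fix $g\in\Sigma^\circ$, take $\gamma=g$, and write $\sigma=\sigma_n\le1$. The differences $f_x(t,a)-g(x)$ and $w(t)-1$, and all their angular derivatives, are $O(|t|+\sigma)$. Also $1/w(t)\le C(1+|t|)^2$. Put
$$H(x,\xi)=\frac{E_a[\theta\exp\{-\sigma^2(\xi\cdot a)^2\}]}{g(x)+\delta}.$$
Applying (5.7) to $b_x-1/(g(x)+\delta)$, and then conditioning on $T$, gives
$$|N-H|\le C\,E\frac{(|T|+\sigma)(1+|T|)^2}{(1+|\xi||T-T'|)^3}\le\frac{C\sigma}{1+\sigma|\xi|}.$$

The set where $\theta\ne1$ has probability at most $\delta$, and the exponential is smallest there. So the numerator of $H$ lies between $(1-\delta)\phi_\sigma$ and $\phi_\sigma$. Since $\phi_\sigma\asymp(1+\sigma|\xi|)^{-1}$, we have $N/H\to1$ uniformly, and (5.22) applies. Moreover
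$$\int_D\frac{dx}{H}=\frac{1+O(\delta)}{\phi_\sigma}.$$

Letting $\delta\to0$ shows that $\rho_n(g)\sim P_n(q(g))$, where $P_n(q)$ is the expression in the theorem with $q$ in place of $Q-Q_0$. The function $P_n(q)$ is nondecreasing, $P_n(q)/q$ is nonincreasing, and $\sup_{\Sigma^\circ}q=Q-Q_0$. The result follows from (3.3) and (5.15). $\square$
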